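# Sharp Worst-Case Rates for Grouping the Players of Parameterized Monotone Nonatomic Aggregative Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jacquot and Wan approximate a nonatomic aggregative game by grouping its players along a meshgrid and replacing each group by one player of average type. With $K$ parameters for the action sets, $l$ parameters for the costs and $N$ groups, their bound on the equilibrium error has order $N^{-1/(2K+2l)}$. We find the best worst-case rates for groupings chosen before the game is known. We assume $K+l\ge2$, convex Lipschitz data and a constraint qualification, and take the worst case over all action dimensions. For grids fixed in advance, the rate is $N^{-1/(2K+2l)}$ in aggregatively strongly monotone games and $N^{-1/(2K+l)}$ in strongly monotone games. For groupings adapted to the population, the rates are $N^{-1/(K+2l)}$ and $N^{-1/(K+l)}$. Three of the lower bounds hold in fixed dimension. The bound $N^{-1/(K+2l)}$ uses actions of dimension $O(\log\log N)$.

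## 1. Introduction

This paper asks how many players a finite game needs in order to reproduce the variational Wardrop equilibrium of a game with infinitely many types.

**Background.** Jacquot and Wan [1] study a continuum of players with individual convex action sets, nonsmooth costs and a constraint on the aggregate action. They replace each class of similar players by one atomic player. Under strong or aggregative strong monotonicity, their Theorem 4.1 bounds the *squared* equilibrium error by the heterogeneity within classes, plus a term for the atomic players' influence on the aggregate.

Suppose that action sets depend on $K$ parameters and costs on $l$ parameters. Their meshgrid [1, Proposition 4.2] has $N=\nu^{K+l}$ cells of diameter $O(1/\nu)$. Once the atomic players are small, the error is $O(N^{-1/(2K+2l)})$.

**Motivation.** The meshgrid uses neither the cost function nor the coupling constraint, so one classification of consumers serves for all tariffs and capacities. However, accuracy $\varepsilon$ takes $\varepsilon^{-2}$ subdivisions of each parameter. We ask whether another classification can do better while keeping this independence.

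**Main results.** Under Assumptions 1–3 below and for $K+l\ge 2$, Theorem 2.1 gives the following optimal orders for the error in the aggregate action. The worst case is over populations and over games with bounded constants, in any action dimension $T$.

| Classification | Strongly monotone | Aggregatively strongly monotone |
|---|---|---|
| Grid fixed in advance | $N^{-1/(2K+l)}$ | $N^{-1/(2K+2l)}$ |
| Adapted to the population | $N^{-1/(K+l)}$ | $N^{-1/(K+2l)}$ |

The first column also holds for the $L^2$ error in the action profile. The rate of [1] is thus exact in one case out of four. Adapting to the population removes the factor 2 in front of $K$, and strong monotonicity removes the factor 2 in front of $l$.

The main example is Theorem 4.1, which proves the lower right entry. For $l\ge1$ and in dimension $T=K+2lJ+2$, it gives a lower bound of order $N^{-1/(K+2l-2^{1-J}l)}$. The exponent therefore approaches its limit exponentially fast in $T$. We do not determine the exact exponent of this entry for fixed $T$.

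Ordinary clustering does not attain the lower left entry for profiles. For $l=0$ and $K\ge3$, optimal $k$-means classes can have profile error of order at least $N^{-1/(2K-2)}$ (Proposition 4.3).

**Related work.** Convergence of Nash to Wardrop equilibria goes back to Haurie and Marcotte [4]. Rates in the presence of coupling constraints appear in [5]. The closest results are the square-root estimates of [1], of its sequel [2], and of Jacquot, Wan, Beaude and Oudjane [3]. The last paper also shows that an atomic player's influence enters linearly under strong monotonicity, an argument we reuse. Liu and Pfeiffer [6] prove first-order stability of the optimal value in the type distribution, for potential problems. We know of no earlier lower bounds in the number of classes for this scheme.

Lemma 3.3 combines two properties from quantization theory: the stationarity of primal quantizers and, approximately, the unbiasedness of dual quantizers [7, 8]. Second-order quantization errors for convex functions are studied in [9]. The proof of the lemma uses Minty's change of variables [10] and a fixed point of the kind used for calibrated forecasts [11].

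Placing bumps where an approximation has no node is a classical device [12]. The use of circles at several scales in Lemma 4.1 is inspired by Assouad's embedding [13].

**Structure.** Section 2 sets up the problem and states the rates. Section 3 proves the upper bounds and Section 4 the lower bounds. The Appendix gives an explicit randomized classification.

**Notations.** Players form the interval $\Theta=[0,1]$, with Lebesgue measure. Integrals are over $\Theta$ unless indicated, and all profiles are measurable. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the $L^2$ norm, $d_H$ for the Hausdorff distance and $\partial_1$ for the subdifferential in the first variable.

The closed unit ball of $\mathbb R^k$ is $\mathbb B^k$, with $\mathbb B^0=\{0\}$. By comparison of volumes, it contains at least $r^{-k}$ points at mutual distance at least $r$. For $r\le1$, it is covered by at most $(3/r)^k$ open balls of radius $r$.

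## 2. Parameterized games and classes of players

### 2.1 Nonatomic games

**Definition 2.1 (Population and game).** A *population* is a measurable map $z=(b,s):\Theta\to\mathbb B^K\times\mathbb B^l$. A *game* $G$ on it consists of:

1. compact convex sets $\mathcal B\subset\mathbb B^K$ and $\mathcal S\subset\mathbb B^l$ containing the values of $b$ and $s$;
2. action sets $\mathcal X(b)\subset\mathbb R^T$ for $b\in\mathcal B$, and costs $f(x,X;s)$ for $s\in\mathcal S$;
3. a compact convex set $A\subset\mathbb R^T$.

Player $\theta$ chooses $x_\theta\in\mathcal X(b_\theta)$ and pays $f(x_\theta,X;s_\theta)$, where $X=\int x$. Let $\widetilde{\mathcal X}$ be the set of such profiles and $\overline{\mathcal X}$ the set of their aggregates. The coupling constraint is $X\in A$.

Let $\mathcal M$ be the closed ball of radius $M$ in $\mathbb R^T$, and $\mathcal M'$ the open ball of radius $M+1$, both centered at $0$.

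**Assumption 1 (Action sets).** The sets $\mathcal X(b)\subset\mathcal M$ are nonempty and compact. The graph $\{(b,x):x\in\mathcal X(b)\}$ is convex, and $d_H(\mathcal X(b),\mathcal X(b'))\le\kappa\|b-b'\|$.

**Assumption 2 (Costs).** On $\mathcal M'\times\mathcal M'$, each $f(\cdot,\cdot;s)$ is convex in its first variable and $B$-Lipschitz in each variable. Moreover,
$$d_H\big(\partial_1f(x,X;s),\partial_1f(x,X;s')\big)\le L\|s-s'\|.$$

**Assumption 3 (Constraint qualification).** The set $\overline{\mathcal X}-A$ contains every vector of its linear span with norm at most $\rho$, where $\rho>0$.

**Remark 2.1.** The polytopes $\{x:\mathbf Ax\le b\}$ of [1, Section 4.3] satisfy Assumption 1 by Hoffman's error bound [14]. Curved sets are also allowed. Assumption 3 holds for some $\rho$ when the relative interiors of $\overline{\mathcal X}$ and $A$ meet. It replaces the interior assumption on individual action sets made in [1].

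**Definition 2.2 (Equilibrium and monotonicity, [1]).** Let $H(x)$ be the set of measurable selections $g_\theta\in\partial_1f(x_\theta,\int x;s_\theta)$. A profile $x^*\in\widetilde{\mathcal X}$ with aggregate $X^*\in A$ is a *variational Wardrop equilibrium* (VWE) if some $g\in H(x^*)$ satisfies
$$\int\langle g,x-x^*\rangle\ge0\qquad\text{for all }x\in\widetilde{\mathcal X}\text{ with }\textstyle\int x\in A.\tag{1}$$

The game is *strongly monotone* with modulus $\alpha$ if
$$\int\langle g-g',x-x'\rangle\ge\alpha\|x-x'\|_2^2$$
for all $\mathcal M$-valued profiles $x,x'$ and all $g\in H(x)$, $g'\in H(x')$. It is *aggregatively strongly monotone* with modulus $\beta$ if the same holds with $\beta\|\int x-\int x'\|^2$ on the right.

The first property implies the second with $\beta=\alpha$. Under either one, all VWE have the same aggregate.

### 2.2 Finite-player games

Let $P=(\Theta_i)_i$ be a finite measurable partition of $\Theta$, with null classes discarded. Class $i$ has mass $\mu_i$ and mean type $(\bar b_i,\bar s_i)$.

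**Definition 2.3 (Averaged game, [1]).** In the game $\mathcal G(P)$, player $i$ chooses an action per unit mass $x_i\in\mathcal X(\bar b_i)$ and pays $\mu_if(x_i,X;\bar s_i)$. The constraint is $X=\sum_i\mu_ix_i\in A$. Consider a feasible $\hat x$ and vectors $h_i$ such that
$$\sum_i\mu_i\langle h_i,x_i-\hat x_i\rangle\ge0\qquad\text{for all feasible }x.\tag{2}$$

The profile $\hat x$ is a *variational Nash equilibrium* (VNE) if each function
$$x\mapsto f\big(x,\hat X+\mu_i(x-\hat x_i);\bar s_i\big)$$
is convex and has subgradient $h_i$ at $\hat x_i$. It is a *pseudo-VNE* if $h_i\in\partial_1f(\hat x_i,\hat X;\bar s_i)$ for all $i$.

An *equilibrium* of $\mathcal G(P)$ means either of these. Class averages of a feasible nonatomic profile are feasible in $\mathcal G(P)$, by Assumption 1. Hence a pseudo-VNE exists, and so does a VNE when the above functions are always convex [1, Section 2 and Appendix].

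We identify a family indexed by classes, such as $\hat x$ or $\bar b$, with the corresponding step function on $\Theta$.

### 2.3 Optimal rates

A *grid* $\mathcal C$ is any finite Borel partition of $\mathbb B^K\times\mathbb B^l$. A partition $P$ *follows* $\mathcal C$ if each class lies in some group $z^{-1}(C)$, $C\in\mathcal C$, and has the same mean type as that group. Thus a heavy group may be represented by several small players of the same type. The meshgrid of [1], for given parameter ranges, is a grid.

Let $\operatorname{err}(P,G)$ be the supremum of $\|\hat X-X^*\|$ over equilibria of $\mathcal G(P)$ and VWE of $G$. For a given class of games, set
$$E_{\rm grid}(N)=\inf_{|\mathcal C|\le N}\ \sup_z\ \inf_{\substack{P\text{ follows }\mathcal C\\|P|\le N}}\ \sup_G\ \operatorname{err}(P,G),\qquad E_{\rm adapt}(N)=\sup_z\ \inf_{|P|\le N}\ \sup_G\ \operatorname{err}(P,G).$$

A game is *$\Lambda$-regular* if it satisfies Assumptions 1–3 and if $M,\kappa,B,L,1/\rho$ and the inverse of its monotonicity modulus are at most $\Lambda$. Its dimension $T$ is arbitrary.

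**Theorem 2.1 (Optimal rates).** *Let $K+l\ge2$, and let $\Lambda$ be large enough in terms of $K$ and $l$. The following hold up to factors depending only on $K,l,\Lambda$.*

*(1) For $\Lambda$-regular strongly monotone games,*
$$E_{\rm grid}(N)\asymp N^{-1/(2K+l)},\qquad E_{\rm adapt}(N)\asymp N^{-1/(K+l)}.$$
*The same is true with $\|\hat x-x^*\|_2$ in place of $\|\hat X-X^*\|$.*

*(2) For $\Lambda$-regular aggregatively strongly monotone games,*
$$E_{\rm grid}(N)\asymp N^{-1/(2K+2l)},\qquad E_{\rm adapt}(N)\asymp N^{-1/(K+2l)}.$$

## 3. Construction of optimal classes

Put $Y=\kappa B(1+2M/\rho)$.

**Theorem 3.1 (Upper bounds).** *Let $r,t\in(0,1]$, let $n\ge1$ be an integer, and put $N_0=(3/r)^K(3/t)^l$. Every population has a partition $P$ into at most $N_0+n$ classes with the following property. For every game satisfying Assumptions 1–3, every VWE $x^*$ and every equilibrium $\hat x$ of $\mathcal G(P)$, with $\zeta=2Lt+B/n$:*

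*(1) if the game is strongly monotone, then $\|\hat x-x^*\|_2\le3\big(4Yr^2/\alpha+\zeta^2/\alpha^2\big)^{1/2}$;*

*(2) if it is aggregatively strongly monotone, then $\|\hat X-X^*\|^2\le(2Yr^2+2M\zeta)/\beta$.*

*With $r$ in place of $r^2$, these bounds are achieved by partitions following one fixed grid with at most $N_0$ cells.*

The proof rests on three lemmas. The first attaches a shadow price to the parameter $b$ of each player.

**Lemma 3.1 (Shadow prices).** *Under Assumptions 1–3, let $x^*$ be a VWE and let $g$ be as in (1). There is a measurable $y:\Theta\to\mathbb R^K$ with $\|y_\theta\|\le Y$ such that*
$$\int\langle g,x-x^*\rangle\ge\int\langle y,b'-b\rangle$$
*whenever $b':\Theta\to\mathcal B$ is measurable, $x_\theta\in\mathcal X(b'_\theta)$ and $\int x\in A$.*

*Proof.* For $D\in\overline{\mathcal X}-A$, let $V(D)$ be the infimum of $\int\langle g,x-x^*\rangle$ over $x\in\widetilde{\mathcal X}$ and $a\in A$ with $\int x-a=D$. This function is convex and bounded by $2MB$ in absolute value, and $V(0)=0$ by (1). By Assumption 3, it has a subgradient $-\lambda$ at $0$ with $\|\lambda\|\le2MB/\rho$. Thus
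$$\int\langle g,x-x^*\rangle+\Big\langle\lambda,\int x-a\Big\rangle\ge0\qquad(x\in\widetilde{\mathcal X},\ a\in A).$$

Taking $x=x^*$ gives $\langle\lambda,a-X^*\rangle\le0$ for all $a\in A$. Taking $a=X^*$ shows that $x^*$ minimizes $\int\langle p,x\rangle$ on $\widetilde{\mathcal X}$, where $p_\theta=g_\theta+\lambda$. By measurable selection of minimizers, $\langle p_\theta,x^*_\theta\rangle=v(p_\theta,b_\theta)$ almost everywhere, where
$$v(p,b)=\min_{x\in\mathcal X(b)}\langle p,x\rangle.$$

By Assumption 1, $v(p,\cdot)$ is convex and $\kappa\|p\|$-Lipschitz on $\mathcal B$. It extends to $\mathbb R^K$ with both properties, so $v(p_\theta,\cdot)$ has a subgradient $y_\theta$ at $b_\theta$ of norm at most $Y$. The set of such subgradients has a closed graph in $(p,b)$, so $y$ can be chosen measurable.

For $x$ and $b'$ as in the statement,
$$\int\langle g,x-x^*\rangle\ge\int\langle p,x-x^*\rangle\ge\int\big(v(p,b')-v(p,b)\big)\ge\int\langle y,b'-b\rangle.\qquad\square$$

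The prices $y$ do not depend on any partition. Define
$$\Gamma(P)=\int\langle y,b-\bar b\rangle.$$

**Lemma 3.2 (Error of a partition).** *Under Assumptions 1–3, suppose that $\|s-\bar s\|\le2t$ almost everywhere and that all $\mu_i\le1/n$. In the strongly monotone and aggregatively strongly monotone cases respectively, every equilibrium of $\mathcal G(P)$ satisfies*
$$\|\hat x-x^*\|_2^2\le\frac{2\Gamma(P)}\alpha+\frac{\zeta^2}{\alpha^2},\qquad\|\hat X-X^*\|^2\le\frac{\Gamma(P)+2M\zeta}\beta.$$

*Proof.* Testing (2) with the class averages of $x^*$ gives $\int\langle h,x^*-\hat x\rangle\ge0$. Lemma 3.1 with $b'=\bar b$ gives $\int\langle g,x^*-\hat x\rangle\le\Gamma(P)$.

We claim that $h_i$ lies within $B\mu_i$ of $\partial_1f(\hat x_i,\hat X;\bar s_i)$. This is immediate for a pseudo-VNE. For a VNE and small $d$, Lipschitz continuity in the aggregate gives
$$f(\hat x_i+d,\hat X;\bar s_i)+B\mu_i\|d\|\ge f(\hat x_i,\hat X;\bar s_i)+\langle h_i,d\rangle.$$
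The claim follows from the sum rule for subdifferentials.

For $\theta\in\Theta_i$, let $q_\theta$ be the projection of $h_i$ onto $\partial_1f(\hat x_i,\hat X;s_\theta)$. By Assumption 2, $q$ is measurable, $q\in H(\hat x)$ and $\|q_\theta-h_i\|\le\zeta$. Therefore
$$\int\langle g-q,x^*-\hat x\rangle\le\Gamma(P)+\zeta\|x^*-\hat x\|_2.$$
The first bound follows from strong monotonicity and the inequality $\zeta a\le\alpha a^2/2+\zeta^2/(2\alpha)$. The second follows from aggregative strong monotonicity and $\|x^*-\hat x\|_2\le2M$. $\square$

We must now make $\Gamma(P)$ small without knowing $y$. The idea is to spread each type over several classes whose means nearly average back to that type.

**Lemma 3.3 (Fractional classes).** *Consider finitely many points $b_a\in\mathbb B^K$ with masses $m_a>0$, and let $r\in(0,1]$. There are weights $\pi_{ai}\ge0$, with $\sum_i\pi_{ai}=1$ and at most $(3/r)^K$ indices $i$, such that*
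$$\sum_am_a\Big\|b_a-\sum_i\pi_{ai}\bar b_i\Big\|\le r^2\sum_am_a,\qquad\text{where }\ \bar b_i=\frac{\sum_am_a\pi_{ai}b_a}{\sum_am_a\pi_{ai}}.$$

*Proof.* Take a continuous partition of unity $(\varphi_i)$ subordinate to a cover of $\mathbb B^K$ by at most $(3/r)^K$ open balls of radius $r$. For a family $F=(F_a)$ of points of $\mathbb B^K$, set
$$\pi_{ai}=\varphi_i\Big(\frac{b_a+F_a}2\Big),\qquad D_a(F)=\sum_i\pi_{ai}(b_a-\bar b_i),$$
where empty classes are omitted. Each $D_a$ is continuous. Indeed, $\|b_a-\bar b_i\|\le2$, and $\pi_{ai}\to0$ whenever the mass of class $i$ tends to $0$.

Let $\Pi$ be the projection onto $\mathbb B^K$. By Brouwer's theorem, some $F$ satisfies $F_a=\Pi(F_a+D_a(F))$ for all $a$. Then $D_a$ is in the normal cone of the ball at $F_a$, so $\langle F_a,D_a\rangle=\|D_a\|$.

Let $\bar F_i$ be the mean of $F$ in class $i$. Since $\langle u,v\rangle\le\|(u+v)/2\|^2$,
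$$\sum_am_a\langle F_a,D_a\rangle=\sum_{a,i}m_a\pi_{ai}\langle F_a-\bar F_i,b_a-\bar b_i\rangle\le\sum_{a,i}m_a\pi_{ai}\Big\|\frac{b_a+F_a}2-\frac{\bar b_i+\bar F_i}2\Big\|^2.\tag{3}$$
Within a class, the points $(b_a+F_a)/2$ lie in a ball of radius $r$. Their variance is thus at most $r^2$, which proves the lemma. $\square$

To obtain actual classes we use the theorem of Dvoretzky, Wald and Wolfowitz [15]. If finitely many measurable functions $\pi_i\ge0$ on $\Theta$ sum to one and $\Phi:\Theta\to\mathbb R^d$ is integrable, then some measurable partition $(\Theta_i)$ satisfies
$$\int_{\Theta_i}\Phi=\int\pi_i\Phi\qquad\text{for all }i.\tag{4}$$

*Proof of Theorem 3.1.* For the fixed grid, take the product of partitions of $\mathbb B^K$ and $\mathbb B^l$ into at most $(3/r)^K$ and $(3/t)^l$ cells, of diameters at most $2r$ and $2t$. By (4), a group of mass $\mu$ splits into $\lceil n\mu\rceil$ classes of equal mass and equal mean type. This gives at most $N_0+n$ classes, and $\Gamma(P)\le2Yr$. Lemma 3.2 applies.

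For the adapted partition, call a *block* the set of players whose parameter $s$ lies in one of these cells of $\mathbb B^l$. Refine the blocks into a finite partition $R=(R_a)$ with masses at most $1/n$, such that $b$ varies by at most $r^2$ on each $R_a$. In each block, apply Lemma 3.3 to the masses of the sets $R_a$ and their mean values of $b$. Replace each fractional class of mass $\mu$ by $\lceil n\mu\rceil$ equal copies.

There are now at most $N_0+n$ fractional classes. With $\pi_i(\theta)=\pi_{ai}$ on $R_a$, they satisfy
$$\int\Big\|b-\sum_i\pi_i\bar b_i\Big\|\le2r^2.$$
Let $P$ be given by (4) for $\Phi=(z,(\mathbf 1_{R_a})_a)$. It depends only on the population.

Now fix a game and a VWE. Let $P'$ be given by (4) for $\Phi=(z,(\mathbf 1_{R_a})_a,y)$. The partitions $P$ and $P'$ have the same masses and mean types, so $\mathcal G(P)=\mathcal G(P')$. Each class of $P'$ lies in one block up to a null set, and
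$$\Gamma(P')=\int\Big\langle y,\,b-\sum_i\pi_i\bar b_i\Big\rangle\le2Yr^2.$$
Lemma 3.2 applied to $P'$ proves (2).

For (1), put $\eta=(4Yr^2/\alpha+\zeta^2/\alpha^2)^{1/2}$. Let $\hat x'$ be the step function taking the value $\hat x_i$ on class $i$ of $P'$, and let $x^R$ be a pseudo-VNE of $\mathcal G(R)$. Since $\Gamma(R)\le Yr^2$, Lemma 3.2 places both $\hat x'$ and $x^R$ within $\eta$ of $x^*$.

Corresponding classes of $P$ and $P'$ meet each $R_a$ in equal masses. Hence $\|\hat x-x^R\|_2=\|\hat x'-x^R\|_2\le2\eta$, and so $\|\hat x-x^*\|_2\le3\eta$. $\square$

*Proof of the upper bounds in Theorem 2.1.* For the denominators $k=2K+l,\ K+l,\ 2K+2l,\ K+2l$, choose respectively
$$(r,t)=(\varepsilon^2,\varepsilon),\quad(\varepsilon,\varepsilon),\quad(\varepsilon^2,\varepsilon^2),\quad(\varepsilon,\varepsilon^2).$$
Define $\varepsilon$ by $3^{K+l}\varepsilon^{-k}=N/2$, and take $n=\lfloor N/2\rfloor$. Since $k\ge2$, we have $1/n=O(\varepsilon^2)$. Theorem 3.1 gives error $O(\varepsilon)$ as soon as $\varepsilon\le1$. For smaller $N$, the error is at most $2M$. $\square$

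## 4. Lower bounds

In all examples, $\mathcal B=\mathbb B^K$, $\mathcal S=\mathbb B^l$ and $\mathcal X(b)=\{b\}\times\mathcal Y$ for a polytope $\mathcal Y$. The first component of an action is written $w$. We take $M$ to exceed the norm of every action by at least one, and $A=\mathcal M$. Thus $\kappa=\rho=1$ and the coupling constraint never binds. All other regularity constants will be bounded in terms of $K$ and $l$.

The costs have one of two forms.

- A strongly convex function of $x$, independent of $X$. The game is strongly monotone, and each player simply minimizes her cost.
- The term $\langle x,X\rangle$ plus a convex function of $x$. The game is aggregatively strongly monotone with $\beta=1$. Adding the inequalities (2) for two equilibria shows that all VNE of $\mathcal G(P)$ have the same aggregate, and likewise all pseudo-VNE.

Each lower bound below holds for every equilibrium of either kind.

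**Remark 4.1.** One may replace $w=b$ by $-2\le w_k\le b_k$ and subtract a large constant multiple of $\sum_kw_k$ from the cost. Every equilibrium still has $w=b$. The action sets are then full-dimensional polytopes with common normals and exactly $K$ varying right-hand sides.

We shall use the thin triangle $\Delta_\varepsilon=\{(u,v):\varepsilon|u|\le v\le\varepsilon\}$. For $\omega\in\{-1,0,1\}$ and $u_0\in[0,1]$,
$$(\omega u_0,\ \varepsilon|\omega|u_0)\ \text{ minimizes }\ v-\omega\varepsilon u\ \text{ on }\Delta_\varepsilon,\tag{5}$$
because this linear form is nonnegative on $\Delta_\varepsilon$ and vanishes at that point.

### 4.1 Grids fixed in advance

**Proposition 4.1 (Merging two types).** *Let the population consist of two types $(b^\pm,s^\pm)$ of mass $1/2$ each. Suppose that every class has their midpoint $(b^0,s^0)$ as its mean type.*

*(1) If $\|b^+-b^-\|=2\tau>0$, some strongly monotone game has aggregate error $\sqrt\tau$.*

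*(2) If $\|s^+-s^-\|=2\tau>0$, some strongly monotone game has aggregate error $\tau$, and some aggregatively strongly monotone game has aggregate error $\sqrt\tau$.*

*Proof.* (1) Let $e$ be the unit vector along $b^+-b^-$. Take $\mathcal Y=[0,1]$, $x=(w,v)$ and
$$f=\tfrac12\|x\|^2+\big(|\langle e,w-b^0\rangle|-\sqrt\tau\,v\big)_+.\tag{6}$$
If $|\langle e,w-b^0\rangle|=a\le\tau$, the minimizer is $v=a/\sqrt\tau$, since the subdifferential in $v$ there is $[v-\sqrt\tau,v]\ni0$. So the nonatomic players choose $v=\sqrt\tau$ and the atomic players choose $v=0$.

(2) For the first claim, take $\mathcal Y=[0,1]$ and $f=\frac12\|x\|^2-\|s-s^0\|v$. The nonatomic players choose $v=\tau$ and the atomic players choose $v=0$.

For the second, let $e$ be the unit vector along $s^+-s^-$ and put $\varepsilon=\sqrt\tau$. Take $\mathcal Y=\Delta_\varepsilon$, $x=(w,u,v)$ and
$$f=\langle x,X\rangle-\langle e,s-s^0\rangle u.$$
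In the averaged game, $(u,v)=(0,0)$ is an equilibrium of both kinds. In the nonatomic game, let type $\pm$ play $(\pm1,\varepsilon)$. The aggregate of $(u,v)$ is $(0,\varepsilon)$, so her marginal cost in $(u,v)$ is $\varepsilon(\mp\varepsilon,1)$. By (5), this profile is a VWE. $\square$

*Proof of the lower bounds on $E_{\rm grid}$.* Suppose that $N(2\tau_b)^K(2\tau_s)^l<1$. By volume, $N$ products of balls of radii $2\tau_b$ and $2\tau_s$ cannot cover $\mathbb B^K\times\mathbb B^l$. So any grid with at most $N$ cells has a cell containing two types with $\|b^+-b^-\|>2\tau_b$ or $\|s^+-s^-\|>2\tau_s$. Apply Proposition 4.1 to these types.

In the strongly monotone case, take $(\tau_b,\tau_s)=(\varepsilon^2,\varepsilon)$ and $\varepsilon=\frac13N^{-1/(2K+l)}$. In the other case, take $(\tau_b,\tau_s)=(\varepsilon^2,\varepsilon^2)$ and $\varepsilon=\frac13N^{-1/(2K+2l)}$. The error is at least $\varepsilon$ in both cases. $\square$

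### 4.2 Arbitrary classes in strongly monotone games

In any dimension, let $\chi(c)=(1-4\|c\|^2)_+^2$. This function vanishes for $\|c\|\ge1/2$, and $\chi(0)=1$, $\nabla\chi(0)=0$. Its gradient is bounded by $4$ and is $32$-Lipschitz. These two bounds also hold for any signed sum of translates whose centers are at mutual distance at least $1$.

**Proposition 4.2.** *Let $K+l\ge1$. For each $N$ there is a population such that every partition into at most $N$ classes has aggregate error at least $(2N)^{-1/(K+l)}/64$ in some strongly monotone game with $\alpha=1/2$.*

*Proof.* Put $\varepsilon=(2N)^{-1/(K+l)}$. Let the population be uniform on at least $2N$ types $(b_a,s_a)$ at mutual distance at least $\varepsilon$. Given a partition, let $\mathcal F$ be the set of types at distance at least $\varepsilon/2$ from every class mean. Each class excludes at most one type, so $\mathcal F$ has mass at least $1/2$.

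Take $\mathcal Y=[0,1]$, $x=(w,v)$ and
$$f=\tfrac12\|x\|^2-\frac{\varepsilon^2}{64}\sum_{a\in\mathcal F}\chi\Big(\frac{(w-b_a,\ s-s_a,\ v-\varepsilon/4)}\varepsilon\Big).$$
The second term has a $\frac12$-Lipschitz gradient in $(x,s)$, so we may take $\alpha=L=1/2$. It vanishes on the action set of each atomic player, who therefore chooses $v=0$.

For a type in $\mathcal F$, the derivative in $v$ equals $-3\varepsilon/64$ at $v=0$ and is $\frac32$-Lipschitz. This type chooses $v\ge\varepsilon/32$, so the aggregate of $v$ is at least $\varepsilon/64$. $\square$

Since $\|\hat X-X^*\|\le\|\hat x-x^*\|_2$, this completes the proof of Theorem 2.1(1).

**Remark 4.2.** For the profile error, even knowing the game does not help. Let $z$ be uniform on $\mathbb B^{K+l}$, and take $\mathcal Y=[-1,1]^l$ and $f=\frac12\|x\|^2-\langle s,v\rangle$. Then $x^*=z$. By volume, a profile with $N$ values is at distance at least $(2N)^{-1/(K+l)}$ from $x^*$ for at least half of the players.

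### 4.3 Arbitrary classes in aggregatively strongly monotone games

For $l=0$, Proposition 4.2 already gives the required bound.

**Theorem 4.1 (Lower bound in a given dimension).** *Let $l,J\ge1$ and $N\ge2^{J(K+2l)}$, and put $k_J=K+2l-2^{1-J}l$. There is a population such that, for every partition into at most $N$ classes, some aggregatively strongly monotone game of dimension $T=K+2lJ+2$ has*
$$\|\hat X-X^*\|\ge c_0N^{-1/k_J}.$$
*The constant $c_0>0$ and the regularity constants of the game depend only on $l$. The costs are continuously differentiable.*

The proof has two steps. First, we make each player reveal her cost parameter through her action, at a resolution close to $\varepsilon^2$. Then we place incentives of size $\varepsilon^2$ near actions that no atomic player takes. The triangle $\Delta_\varepsilon$ converts these incentives into an aggregate displacement of order $\varepsilon$.

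The first step uses circles whose periods grow doubly exponentially.

**Lemma 4.1 (Encoding the cost parameter).** *Let $0<\varepsilon\le2^{-J}$ and $\delta=\varepsilon^{2-2^{1-J}}$. There are a box $\Xi\subset\sqrt l\,\mathbb B^{2lJ}$, a map $\phi:\mathbb B^l\to\Xi$ and a diagonal matrix $Q$ with diagonal entries in $(0,4]$ such that:*

*(1) $Q\phi$ is $4$-Lipschitz;*

*(2) $\|Q^{1/2}(\phi(s)-\phi(s'))\|\ge\varepsilon$ whenever $\|s-s'\|\ge2\sqrt l\,\delta$.*

*Proof.* For $0\le j\le J$, define
$$p_j=4^{j+1}\varepsilon^2\,(2^J\varepsilon)^{-2^{j+1-J}}.$$
Since $2^J\varepsilon\le1$, this sequence is increasing. It satisfies
$$p_0\le4\delta,\qquad p_J=4,\qquad p_{j-1}^2/p_j=4^{j-1}\varepsilon^2.$$

View $\mathbb R^{2lJ}$ as a product of planes indexed by $1\le k\le l$ and $1\le j\le J$. On plane $(k,j)$, let $Q$ be multiplication by $p_j$, and let
$$\phi_{kj}(s)=2^{-j}\big(\cos(2\pi s_k/p_j),\ \sin(2\pi s_k/p_j)\big).$$
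Take $\Xi=\prod_{k,j}[-2^{-j},2^{-j}]^2$. Its points have squared norm at most $2l/3$.

The derivative of $p_j\phi_{kj}$ in $s_k$ has norm $2\pi2^{-j}$. So $Q\phi$ has Lipschitz constant at most $2\pi/\sqrt3<4$.

If $\|s-s'\|\ge2\sqrt l\,\delta$, some coordinate has $d=|s_k-s'_k|\in[p_0/2,p_J/2]$. Choose $j$ with $p_{j-1}/2\le d\le p_j/2$. Since $2\sin(\pi d/p_j)\ge4d/p_j$,
$$p_j\|\phi_{kj}(s)-\phi_{kj}(s')\|^2\ge\frac{16\,d^2}{4^jp_j}\ge4^{1-j}\,\frac{p_{j-1}^2}{p_j}=\varepsilon^2.\qquad\square$$

*Proof of Theorem 4.1.* Put $\varepsilon=\big(6(2\sqrt l)^lN\big)^{-1/k_J}$. The assumption on $N$ gives $\varepsilon\le2^{-J}$. Take $\delta,\Xi,\phi,Q$ from Lemma 4.1.

*The population.* Form the product of an $\varepsilon$-separated subset of $\mathbb B^K$ and a $2\sqrt l\,\delta$-separated subset of $\mathbb B^l$. We can obtain
$$n\ge\varepsilon^{-K}(2\sqrt l\,\delta)^{-l}=6N$$
types $(b_a,s_a)$ in this way. Give each of them mass $1/n$.

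*The games.* Take $\mathcal Y=\Xi\times\Delta_\varepsilon$ and write $x=(w,\xi,u,v)$. We may take $M=\sqrt{l+3}+1$. Define
$$c=c(w,\xi)=\frac{(w,\ Q^{1/2}\xi)}\varepsilon,\qquad c_a=c(b_a,\phi(s_a)).$$
By Lemma 4.1(2), the points $c_a$ are at mutual distance at least $1$.

For signs $\omega_a\in\{-1,0,1\}$ to be chosen, let $\sigma(c)=\sum_a\omega_a\chi(c-c_a)$. Put $X^0=(0,\int\phi(s),0,0)$ and $\gamma=1/(32(M+1)+4)$. The cost is
$$f(x,X;s)=\langle x,X-X^0\rangle-\langle Q\phi(s),\xi\rangle+\varepsilon^2\Big[\tfrac12\|c\|^2+\tfrac12u^2-\gamma\,u\,\sigma(c)\Big].$$

For $|u|\le M+1$, the gradient of $u\sigma(c)$ in $(c,u)$ is $1/\gamma$-Lipschitz. The bracket is therefore convex, and the game is aggregatively strongly monotone with $\beta=1$.

Lemma 4.1(1) gives $L=4$. We have $\varepsilon^2\|c\|^2=\|w\|^2+\langle Q\xi,\xi\rangle$, and the gradient of $\varepsilon^2u\sigma(c)$ in $x$ has norm at most $8(M+1)\varepsilon+\varepsilon^2$. Hence $B$ is bounded in terms of $M$ alone.

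*Choice of the signs.* Fix a partition $P$ with at most $N$ classes. When all signs are zero, $\mathcal G(P)$ separates into a game in $(w,\xi)$ and a game in $(u,v)$. Its costs are convex quadratics in each player's own action, so it has a VNE and a pseudo-VNE. We can take $u_i=v_i=0$ for every player in both.

These two equilibria give at most $2N$ points $c(\hat w_i,\hat\xi_i)$. Call type $a$ *free* if all these points are at distance at least $1/2$ from $c_a$. At least $n-2N\ge2n/3$ types are free. Since $n\ge6$, we can select an even number of free types with total mass $m\ge1/2$. Set $\omega_a=1$ on half of them, $\omega_a=-1$ on the other half, and $\omega_a=0$ on all remaining types.

*The finite-player equilibria.* At the two equilibria above, every player has $u=0$ and $\sigma(c)=0$. The gradient of $u\sigma(c)$ therefore vanishes, and both profiles remain equilibria with the new signs. By uniqueness of the aggregate, the $v$-component of $\hat X$ is zero at every equilibrium of either kind.

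*The nonatomic equilibrium.* Put $u_0=\gamma/(1+m)$, and let type $a$ play
$$\big(b_a,\ \phi(s_a),\ \omega_au_0,\ \varepsilon|\omega_a|u_0\big).$$
The $(\xi,u,v)$-components of $X-X^0$ are then $(0,0,m\varepsilon u_0)$. The marginal cost in $\xi$ is zero, because $\xi=\phi(s_a)$ and $\nabla\sigma(c_a)=0$. Since $\sigma(c_a)=\omega_a$, the marginal cost in $(u,v)$ is
$$\big(\varepsilon^2\omega_a(u_0-\gamma),\ m\varepsilon u_0\big)=m\varepsilon u_0\,(-\omega_a\varepsilon,\ 1).$$
By (5), this profile is a VWE. Hence
$$\|\hat X-X^*\|\ge m\varepsilon u_0\ge\gamma\varepsilon/3.$$
As $k_J\ge1$, the theorem follows with $c_0=\gamma/(18(2\sqrt l)^l)$. $\square$

*End of the proof of Theorem 2.1.* Let $l\ge1$ and take $J=\lceil\log_2\log_2N\rceil$. For large $N$, the condition $N\ge2^{J(K+2l)}$ holds. Moreover,
$$\frac1{k_J}-\frac1{K+2l}\le2^{-J}\le\frac1{\log_2N},$$
so $N^{-1/k_J}\ge\frac12N^{-1/(K+2l)}$. Smaller $N$ are covered because $E_{\rm adapt}$ is nonincreasing. $\square$

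**Remark 4.3.** Proposition 4.2 and Theorem 4.1 never use that the atomic types are class means. They hold for any $N$ types and masses selected before the game.

### 4.4 Classes obtained by clustering

The estimates of [1, 3] suggest making classes as homogeneous as possible. For $K\ge3$, doing so can lose a power of $N$ against the optimal profile error $N^{-1/K}$.

**Proposition 4.3.** *Let $l=0$, $K\ge2$ and $C\ge1$. For every $N$ there are a population and a strongly monotone game with the following property. If $P$ minimizes $\|b-\bar b\|_2$ or $\|b-\bar b\|_\infty$ up to a factor $C$ among partitions into at most $N$ classes, then*
$$\|\hat x-x^*\|_2\ge c_1N^{-1/(2K-2)},$$
*where $c_1>0$ depends only on $K$ and $C$.*

*Proof.* Put $a=K^{-1/2}$ and $\tau=aN^{-1/(K-1)}$. Let $b$ be uniform on $[0,a]^{K-1}\times[0,\tau]$. Use the game (6), with $b^0=0$ and $e$ the last coordinate vector. Its VWE has $v^*=b_K/\sqrt\tau$.

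The support can be cut into at most $N$ boxes with sides at most $2\tau$. Under either hypothesis, therefore, $\|b-\bar b\|_2\le2C\sqrt K\,\tau$.

Let $d=\|\hat v-v^*\|_2$. By Markov's inequality, at least half of the players satisfy both
$$\|b-\bar b\|\le4C\sqrt K\,\tau\qquad\text{and}\qquad|b_K-\sqrt\tau\,\hat v|\le2\sqrt\tau\,d.$$
Their types lie in at most $N$ boxes, one for each class. The total mass of these boxes is at most $(8C\sqrt K)^{K-1}\cdot4d/\sqrt\tau$. Thus $d\ge\frac18(8C\sqrt K)^{1-K}\sqrt\tau$. $\square$

## 5. Conclusion

The rate of Jacquot and Wan is optimal for fixed grids under aggregative strong monotonicity. Under strong monotonicity, classes adapted to the population reach accuracy $\varepsilon$ with $O(\varepsilon^{-(K+l)})$ players when $K+l\ge2$. This is the square root of the number required by their bound, and it is optimal. Two questions remain.

The first is the exact exponent for adapted classes in aggregatively strongly monotone games of fixed dimension. For $T=K+2lJ+2$, our results place its denominator between $K+2l-2^{1-J}l$ and $K+2l$.

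The second is computational. The partition of Theorem 3.1 serves all games at once, but comes from Brouwer's theorem. The Appendix avoids the fixed point at the price of a guarantee in expectation for each game.

## Appendix: An explicit randomized classification

Keep the blocks from the proof of Theorem 3.1 and the cover of $\mathbb B^K$ by balls of radius $r$. Start with $F^0=0$. For $j=0,\dots,q-1$, where $q=\lceil r^{-2}\rceil$:

1. Sort the players by block and by the first ball containing $(b_\theta+F^j_\theta)/2$.
2. Split each group of mass $\mu$ into $\lceil n\mu\rceil$ classes of equal mass and mean type. Call the result $P^j$.
3. Set $D^j=b-\bar b$ for this partition, and $F^{j+1}_\theta=\Pi(F^j_\theta+D^j_\theta)$.

**Proposition A.1.** *Each $P^j$ has at most $N_0+n$ classes. If $j$ is drawn uniformly, then $\mathbb E\,\Gamma(P^j)\le3Yr^2$ for every game satisfying Assumptions 1–3 and every VWE of it.*

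*Proof.* The classes are counted as in Theorem 3.1. The variance estimate (3), applied to the groups of step 1, gives $\int\langle F^j,D^j\rangle\le r^2$.

Let $F:\Theta\to\mathbb B^K$ be measurable. As in online gradient ascent [16], expand the inequalities $\|F^{j+1}-F\|_2^2\le\|F^j+D^j-F\|_2^2$ and sum them:
$$2\sum_j\int\langle F,D^j\rangle\le1+2qr^2+\sum_j\|D^j\|_2^2.$$
For $F=b$ we have $\int\langle b,D^j\rangle=\|D^j\|_2^2$, so $\sum_j\|D^j\|_2^2\le1+2qr^2$. Hence $\sum_j\int\langle F,D^j\rangle\le1+2qr^2\le3qr^2$ for every $F$. Apply this to $F$ with $y=YF$. $\square$

By Lemma 3.2, this random partition attains the two adapted upper bounds of Theorem 2.1 in root mean square, for each fixed game.
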